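# Lifelong Identifiability of Nonlinear ICA When Sources Arrive Faster Than Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for nonlinear ICA with unrestricted mixing ask for more distributions than changing sources. A lifelong learner may never meet this requirement, because new sources keep starting to change. We study a stream in which the $t$-th distribution changes the first $n_t$ sources, with $n_t$ nondecreasing. The changes are i.i.d. centered random perturbations of the log-densities that satisfy regularity and curvature conditions. Gaussian sources with changing mean and variance are covered, as are nonparametric Gaussian-process perturbations.

We prove that the series $\sum_t 1/n_t$ decides population-level identifiability. If it diverges, then almost surely each changing source becomes arbitrarily well predictable from a single learned component. This holds uniformly over all invertible measurable encoders whose components are independent in the distributions seen so far. If it converges, the worst-case error of late sources stays near its maximum forever, even for smooth encoders that know the true latent distributions. In particular, every source can be identified although the ratio of distributions to changing sources tends to zero. For finite-dimensional exponential families with $n_t\ge129t$, the expected worst-case error of a fixed source in the divergent case is $\exp(-\Theta(\sum_{s\le t}1/n_s))$.

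## 1 Introduction

Nonlinear ICA seeks independent latent sources behind an unknown invertible mixing. One distribution does not determine them [1], but several distributions that share the mixing can [2–5]. Sun et al. [6] asked what happens when these distributions arrive one at a time. Under rank conditions, $n+1$ distributions identify the subspace of $n$ changing sources, and $2n+1$ identify each source.

They also noticed a difficulty that is specific to streams. A new distribution may make a further source change, and so raise the number of distributions required. In their example one source joins every two steps, and the guarantee alternates between the component-wise and subspace levels. Their learner must also be told how many sources change.

Now let two sources join at every step, or a thousand. Then no collection of the observed distributions ever satisfies either counting condition. **Can a learner that falls further and further behind still identify every source?**

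We answer this question exactly for random streams satisfying the assumptions of Section 3.1. Let $n_t$ be the number of sources changed by distribution $t$. Then

$$\text{every changing source is identified in the limit}\quad\Longleftrightarrow\quad\sum_{t\ge1}\frac1{n_t}=\infty .$$

Here "identified" means predictable from a single component of any invertible encoder whose components are independent in all observed distributions. Growth like $t\log t$ is compatible with identification, while growth like $t\log^2t$ is not. The positive result needs neither smooth mixing nor knowledge of $n_t$. The negative result defeats even subspace identifiability.

The intuition is that a source accounts for a $1/n_t$ share of the change at time $t$, and these shares accumulate. The harder direction is to show that no nonlinear use of the data helps when the shares are summable. We do this by constructing smooth symmetries of all the observed distributions, with estimates that are uniform in time.

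## 2 Related Work

**Identifiability from multiple distributions.** The theorems in [2–6] need a number of distributions that is at least linear in the number of changing sources. Known ways to use fewer rely on extra structure. Examples are sparse mixing [7], triangular mixing [8], a linear decoder [9], and paired observations of the same unit [10]. We use unpaired distributions and put no structure on the mixing. Approximate identifiability has been studied for nearly isometric mixing [11].

**Continual learning.** Our starting point is [6]. The later framework [12] grows a library of modules, and its identifiability theory uses temporal dependence and known latent dimensions. We know of no earlier identifiability threshold for a number of sources that grows with the stream.

**Tools.** Lemma 1 is in the spirit of the Friedgut–Kalai–Naor theorem [13], and it uses a four-point exchange familiar from direct-sum testing [14]. The exponential upper bound uses the randomized Kaczmarz iteration [15], which was connected to continual linear regression in [16]. Measure-preserving maps are the classical obstruction in nonlinear ICA [1]. We quantify their effect with a van Trees type inequality [17] and the divergence identity of Malliavin calculus [18].

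## 3 Identifiable Nonlinear ICA with a Growing Set of Changing Sources

We first describe the stream (Section 3.1). We then state the threshold and the rates (Section 3.2), and finally allow imperfect fits (Section 3.3).

### 3.1 Problem Setting

The observation is $\mathbf x=g(\mathbf z)$, where $\mathbf z=(z_0,z_1,z_2,\dots)$ and $g$ is an unknown Borel injection into a standard Borel space. Under the reference distribution $P_0$, the $z_i$ are i.i.d. with density $p$ on $\mathbb R$. The variable $z_0$ never changes, and plays the role of the invariant variables in [6].

Fix integers $1\le n_1\le n_2\le\cdots$. Under $P_t$ the sources are independent, with densities

$$p_{t,i}\propto p\,e^{\xi_{t,i}}\quad(1\le i\le n_t),\qquad p_{t,i}=p\quad\text{otherwise}.$$

The $\xi_{t,i}$ are i.i.d. copies of a random $C^\infty$ function $\xi$ with $\int\xi p=0$ and $\int e^\xi p<\infty$. Thus

$$\frac{dP_t}{dP_0}\propto e^{R_t},\qquad R_t(\mathbf z)=\sum_{i=1}^{n_t}\xi_{t,i}(z_i).\tag{1}$$

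We write $\mathbb E$ and $\mathbb P$ for the randomness of the stream. Unless indicated otherwise, $\mathrm E$, $\operatorname{Var}$, and norms and inner products of functions refer to $P_0$. Let $\mathcal V$ be the smallest closed subspace of $L^2(p)$ that contains $\xi$ almost surely. We assume the following for some constant $K$.

1. **Regular reference density.** The density $p$ is positive and smooth, with $|(\log p)''|\le K$. It satisfies the Poincaré inequality $\operatorname{Var}_p(\phi)\le K\int(\phi')^2p$.

2. **Centered, nondegenerate changes.** We have $\mathbb E\xi=0$ and $m_4:=\mathbb E\|\xi\|^4<\infty$. For each $a\in\mathbb R$, the variables $\xi'(a)$ and $\xi''(a)$ are centered with sub-Gaussian norm at most $K$, and $\xi'(a)$ has a density bounded by $K$.

3. **Curvature.** There are $T=(T_1,\dots,T_k)$ with entries in $\mathcal V$, and a bounded, continuous, strictly increasing $f$, such that for all real $a,a',b,b'$,
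$$|f(a)-f(b)|\,|f(a')-f(b)|\le K\,|T(a)+T(a')-T(b)-T(b')|.\tag{2}$$

Assumption 3 concerns one source and does not involve the number of distributions. Some such condition is needed, since Gaussian sources that only shift their means can be rotated. Section 4 verifies all three assumptions in examples. We normalize $f$ to have mean $0$ and variance $1$ under $p$.

Source $i\ge1$ first changes at time $\tau_i=\min\{t:n_t\ge i\}$. We only consider sources with $\tau_i<\infty$. Put

$$H_t=\sum_{s=1}^t\frac1{n_s},\qquad H_{i,t}=\sum_{s=\tau_i}^t\frac1{n_s}.$$

Constants $c,C>0$ depend only on $p$, the law of $\xi$, $T$, $f$ and $K$. They never depend on $i$, $t$ or the schedule $(n_t)$.

### 3.2 Identifiability Theory

**Definition 1 (Consistent representations).** A *representation* is a finite or countable family $\hat{\mathbf z}=(\hat z_j)_{j\in J}$ of real measurable functions of $\mathbf x$ that determines $\mathbf x$ almost surely. It is *$t$-consistent* if its components are independent under each of $P_0,\dots,P_t$.

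It is a *smooth $t$-symmetry* if $\hat{\mathbf z}=\Psi(\mathbf z)$, where $\Psi$ is a $C^\infty$ diffeomorphism of finitely many coordinates that preserves each of $P_0,\dots,P_t$.

Every invertible ICA model that matches the observed distributions gives a consistent representation, whatever its latent dimension. Smooth symmetries form a much smaller class, since they have the true latent law in every domain.

**Definition 2 (Recovery error).** Set

$$\operatorname{err}_i(\hat{\mathbf z})=\min_j\ \mathrm E\operatorname{Var}\big(f(z_i)\mid\hat z_j\big)\in[0,1].$$

Let $\mathcal E_i(t)$ be its supremum over $t$-consistent representations, and let $\mathcal E_i^{\rm sm}(t)$ be its supremum over smooth $t$-symmetries.

The number $1-\operatorname{err}_i$ is the squared correlation after the best nonlinear regression on one component, similar to the score used in [6]. We have $\mathcal E^{\rm sm}_i(t)\le\mathcal E_i(t)$, and both are nonincreasing in $t$. All probabilistic bounds on these suprema are proved through measurable majorants or minorants, and should be read in that sense.

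#### 3.2.1 The Threshold

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(a) If $\sum_t1/n_t=\infty$, then almost surely $\mathcal E_i(t)\to0$ for every changing source $i$.*

*(b) If $\sum_t1/n_t<\infty$, then $\inf_t\mathcal E^{\rm sm}_i(t)\to1$ in probability as $i\to\infty$. In particular, almost surely infinitely many sources have worst-case error above $1/2$ at all times.*

The two parts are proved in Appendices A1 and A2. They show that the largest and the smallest class of learners above have the same threshold.

A measurable encoder can store several sources in one real number. A one-to-one matching of sources with components therefore needs some restriction on the learner. The next result gives two sufficient restrictions, and it describes the solutions that fit the entire stream.

**Corollary 1.** *Under Assumptions 1–3, the following hold almost surely.*

*(a) Let $\sum_t1/n_t=\infty$, and let $\hat{\mathbf z}$ be $t$-consistent for all $t$. Then each changing source is a function of one component. If $\hat{\mathbf z}\mapsto\mathbf z$ is a homeomorphism $\mathbb R^J\to\mathbb R^{\mathbb N}$, these functions are strictly monotone and distinct sources use distinct components.*

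*(b) Let $\sum_t1/n_t=\infty$ and $d=\dim\mathcal V<\infty$. Consider $t$-consistent representations in which the laws of each component lie in an exponential family of dimension at most $d$. For any two changing sources and all sufficiently large $t$, their best-predicting components are distinct in every such representation.*

*(c) Let $\sum_t1/n_t<\infty$. Then some measurable representation has the true latent law in every domain, and yet infinitely many changing sources are functions neither of $(\hat z_j)_{j\ge1}$ nor of $\hat z_0$.*

The proof is in Appendix A3. For homeomorphic representations, part (a) is component-wise identifiability in the sense of [6]. Part (c) is a failure of subspace identifiability.

#### 3.2.2 The Rate of Identification

**Theorem 2.** *Suppose Assumptions 1–3 hold and $t\ge\tau_i$.*

*(a) If $\dim\mathcal V<\infty$, then*
$$\mathbb E\,\mathcal E_i(t)\le Ce^{-cH_{i,t}}.$$

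*(b) If $n_s\ge129s$ for all $s\le t$, then*
$$\mathbb E\,\mathcal E^{\rm sm}_i(t)\ge\frac1{1+CH_{i,t}\,e^{CH_t}}.$$

When both parts apply and $H_t\to\infty$, the expected worst-case error of a fixed source is $e^{-\Theta(H_t)}$. For $\dim\mathcal V<\infty$ and $n_t\ge129t$, the two theorems give the following picture.

| Changing sources $n_t$ | Expected worst-case error |
|---|---|
| $\nu t$ | $t^{-\Theta(1/\nu)}$ |
| of order $t\log t$ | $(\log t)^{-\Theta(1)}$ |
| of order $t(\log t)^{1+\epsilon}$ | bounded away from $0$ |

Theorem 2 remains true, with the same proof, if the sources beyond $n_t$ are deleted. It is then a statement about ordinary nonlinear ICA in dimension $n_t+1$.

**Remark 1 (Partially changing variables).** Suppose domain $t$ perturbs source $j$ by $\sigma_{t,j}\xi_{t,j}$. Here the amplitudes are deterministic, finitely many are nonzero in each domain, and the densities are normalizable. Then $\mathcal E_i(t)\to0$ almost surely whenever
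$$\sum_t\frac{\sigma_{t,i}^2}{\sum_j\sigma_{t,j}^2}=\infty .$$
We do not claim necessity for such general patterns.

### 3.3 Imperfect Fits and Forgetting

A continual learner fits old domains only approximately, and it may discard some of them. The upper bound tolerates both.

**Proposition 1.** *Suppose Assumptions 1–3 hold, $\dim\mathcal V<\infty$, and $\tau_i\le r\le t$. There is a random variable $U$ with $\mathbb EU\le C\exp(-c\sum_{s=r}^t1/n_s)$ that has the following property.*

*Let $\hat{\mathbf z}$ be a representation whose components are independent under model laws $Q_0,Q_r,\dots,Q_t$, all equivalent to $P_0$. Suppose that, for $r\le s\le t$,*
$$\Gamma^{-1}\le\frac{dQ_0}{dP_0}\le\Gamma,\qquad \operatorname{Var}\Big(\log\frac{dQ_s}{dQ_0}-R_s\Big)\le\epsilon_s^2\operatorname{Var}(R_s).$$
*Then $\operatorname{err}_i(\hat{\mathbf z})\le C_\Gamma\big(U+\sum_{s=r}^t\epsilon_s^2\big)$, where $C_\Gamma$ may also depend on $\Gamma$.*

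## 4 Examples

**Checking curvature.** Condition (2) holds for $T(a)=(a,a^2-1)$ and $f=\arctan$. Let $(e_1,e_2)$ be the vector on the right of (2), and let $e$ be its length. The case $e\ge1$ follows from the boundedness of $f$.

Suppose $e<1$, and assume by symmetry that $|a|\ge|a'|$. We have
$$2(a-b)(a'-b)=2b'e_1+e_1^2-e_2,\qquad b'^2\le2a^2+1 .$$
Hence $|a-b||a'-b|\le2(1+|a|)e$. Next, $|f(a)-f(b)|\le8|a-b|/(1+|a|)$, as one sees by separating the cases $|a-b|\ge(1+|a|)/2$ and $|a-b|<(1+|a|)/2$. Together with $|f(a')-f(b)|\le|a'-b|$, this proves (2).

**Nonparametric changes.** Let $p$ be standard normal. Let $\xi$ be a centered Gaussian process with covariance $e^{-(a-b)^2/2}$, minus its $p$-mean. Assumptions 1 and 2 are standard here. The kernel has a positive Fourier transform, so $\mathcal V$ contains every mean-zero function in $L^2(p)$. Assumption 3 follows.

**Gaussian sources with changing mean and variance.** Perturb $v\sim\mathcal N(0,1)$ by $\theta_1v+\theta_2(v^2-1)$. Let $\theta$ be centered, with a bounded density and compact support in $\{\theta_2<1/2\}$. We check the assumptions in the coordinate $z=v\sqrt{1+v^2}$, a reparametrization that can be absorbed into $g$.

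In this coordinate $\xi'(z)=\theta\cdot(1,2v)/z'(v)$. The vector multiplying $\theta$ has length between $1$ and $2$ and has a bounded derivative. This gives Assumption 2. Moreover,
$$\log p(z)=-\tfrac12v^2-\log(1+2v^2)+\tfrac12\log(1+v^2)+\text{const},\qquad v^2=\tfrac12\big(\sqrt{1+4z^2}-1\big).$$
So $(\log p)''$ is bounded, and $(\log p)'\to\mp1/2$ at $\pm\infty$. Muckenhoupt's criterion [19] gives the Poincaré inequality. Assumption 3 holds with $f=\arctan v$.

## 5 Conclusion

For the random streams studied here, identification does not require the distributions ever to outnumber the sources. The exact condition is that $\sum_t1/n_t$ diverges.

**Limitations.** The results concern population distributions and do not provide a training algorithm. Necessity is proved for nested sets of changing sources with i.i.d. perturbations, in the presence of an invariant variable. The constants in the two exponents of Theorem 2 do not match, and the number $129$ is not optimized.

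**Future work.** Natural next questions are the exact exponent, a necessary and sufficient condition for arbitrary change patterns, and the extension to causally related latent variables.

# Appendix: Proofs

Throughout, $F=f(z_i)$ and $\mathcal R_t=\operatorname{span}(R_1,\dots,R_t)\subset L^2(P_0)$. Section A1 proves the upper bounds, Section A2 the lower bounds, and Section A3 the corollary.

## A1 Identification When the Series Diverges

Log density ratios are additive in the components of any consistent representation. We first show that a source is recovered once $T(z_i)$ is nearly additive. We then show that $T(z_i)$ approaches the span of the log ratios.

### A1.1 Nearly additive statistics belong to one component

**Lemma 1.** *Let $Q$ be equivalent to $P_0$, and let $\hat{\mathbf z}$ be a representation with independent components under $Q$. Let $\mathcal A\subset L^2(Q)$ be the closed span of the functions of a single component.*

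*(a) Suppose the components are also independent under an equivalent law $Q'$, and $\log(dQ'/dQ)\in L^2(Q)$. Then $\log(dQ'/dQ)\in\mathcal A$.*

*(b) With $\eta^2=\sum_{l=1}^k\operatorname{dist}^2(T_l(z_i),\mathcal A)$,*
$$\min_j\mathrm E_Q\operatorname{Var}_Q(F\mid\hat z_j)\le\frac{64K^2\eta^2}{\operatorname{Var}_Q F}.$$

*Proof.* All expectations in this proof are under $Q$. For $S\subset J$, write $\hat{\mathbf z}=(u,v)$ with $u=\hat{\mathbf z}_S$, and let $(u',v')$ be an independent copy. Define
$$\Delta_S\phi=\phi(u,v)+\phi(u',v')-\phi(u,v')-\phi(u',v).$$
This operator vanishes on $\mathcal A$ and has $L^2$ norm at most $4$.

(a) The density $dQ'/dQ$ is a function of $u$ times a function of $v$. So its logarithm $\phi$ satisfies $\Delta_S\phi=0$. Integrating out $(u',v')$ gives
$$\phi=\mathrm E[\phi\mid u]+\mathrm E[\phi\mid v]-\mathrm E\phi .$$
Taking $S=\{j\}$ for each $j$ shows that the Hoeffding decomposition of $\phi$ has no terms of order two or more.

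(b) Write $z_i=\zeta(u,v)$. Apply (2) with
$$a=\zeta(u,v),\quad a'=\zeta(u',v'),\quad b=\zeta(u,v'),\quad b'=\zeta(u',v).$$
Squaring and integrating gives
$$\mathrm E\big[(F(u,v)-F(u,v'))^2\,(F(u',v')-F(u,v'))^2\big]\le16K^2\eta^2 .$$
Given $(u,v')$, the two factors are independent. Their conditional means are at least $\operatorname{Var}F(u,\cdot)$ and $\operatorname{Var}F(\cdot,v')$, respectively. Since $u$ and $v'$ are independent,
$$\mathrm E\operatorname{Var}(F\mid\hat{\mathbf z}_S)\cdot\mathrm E\operatorname{Var}(F\mid\hat{\mathbf z}_{S^c})\le16K^2\eta^2.\tag{3}$$

Let $F-\mathrm EF=\sum_\alpha F_\alpha$ be the Hoeffding decomposition over nonempty finite sets $\alpha\subset J$. Put $\sigma^2=\operatorname{Var}F$ and $q_\alpha=\|F_\alpha\|^2/\sigma^2$. Draw $\alpha,\alpha'$ independently from the distribution $q$. The left side of (3) equals $\sigma^4\Pr(\alpha\not\subset S,\ \alpha'\not\subset S^c)$.

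Now choose $S$ by independent fair coin flips. Unless $\alpha$ and $\alpha'$ are the same singleton, there are distinct $j\in\alpha$ and $j'\in\alpha'$. With probability $1/4$ we then have $j\notin S$ and $j'\in S$. Therefore
$$16K^2\eta^2\ge\frac{\sigma^4}4\Big(1-\sum_jq_{\{j\}}^2\Big)\ge\frac{\sigma^4}4\Big(1-\max_jq_{\{j\}}\Big).$$
Finally, $\sigma^2(1-q_{\{j\}})=\mathrm E\operatorname{Var}(F\mid\hat z_j)$. ∎

By (1) and part (a), $\mathcal R_t\subset\mathcal A$ for every $t$-consistent representation. Hence
$$\mathcal E_i(t)\le64K^2\sum_{l=1}^k\operatorname{dist}^2\big(T_l(z_i),\mathcal R_t\big).\tag{4}$$

### A1.2 The span of the log ratios

**Lemma 2.** *Let $v\in\mathcal V$.*

*(a) If $H_t\to\infty$, then $\operatorname{dist}(v(z_i),\mathcal R_t)\to0$ almost surely.*

*(b) If $\dim\mathcal V<\infty$ and $\tau_i\le r\le t$, then $v(z_i)=y_t+\sum_{s=r}^t\gamma_sR_s$, where*
$$\sum_{s=r}^t\gamma_s^2\|R_s\|^2\le\|v\|^2,\qquad\mathbb E\|y_t\|^2\le\|v\|^2\exp\Big(-c\sum_{s=r}^t\frac1{n_s}\Big).$$

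*Proof.* Let $\Sigma=\mathbb E[\xi\otimes\xi]$. Its kernel is $\mathcal V^\perp$, so its range is dense in $\mathcal V$. Centered functions of different sources are orthogonal, so $\|R_s\|^2=\sum_{j\le n_s}\|\xi_{s,j}\|^2$.

(a) By density, it suffices to treat $v=\Sigma w$. For $s\ge\tau_i$, the random functions $\langle\xi_{s,i},w\rangle R_s$ are independent. Each has mean $v(z_i)$ and expected squared norm at most $n_sm_4\|w\|^2$. Thus
$$\mathbb E\Big\|\frac1{H_{i,t}}\sum_{s=\tau_i}^t\frac{\langle\xi_{s,i},w\rangle}{n_s}R_s-v(z_i)\Big\|^2\le\frac{m_4\|w\|^2}{H_{i,t}}\longrightarrow0.\tag{5}$$
The distance to $\mathcal R_t$ is nonincreasing, so it tends to zero almost surely.

(b) Set $y_{r-1}=v(z_i)$, and recursively
$$\gamma_s=\frac{\langle y_{s-1},R_s\rangle}{\|R_s\|^2},\qquad y_s=y_{s-1}-\gamma_sR_s .$$
Then $\|y_s\|^2=\|y_{s-1}\|^2-\gamma_s^2\|R_s\|^2$, which gives the first bound.

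Condition on the domains before $s$. The function $y=y_{s-1}$ has the form $\sum_{j\le n_s}v_j(z_j)$ with $v_j\in\mathcal V$. Let $\lambda>0$ be the least eigenvalue of $\Sigma$ on $\mathcal V$. The variable $Z=\langle y,R_s\rangle$ is a sum of independent centered terms, and
$$\mathbb EZ^2\ge\lambda\|y\|^2,\qquad\mathbb EZ^4\le3m_4\|y\|^4,\qquad\mathbb E\|R_s\|^4\le m_4n_s^2 .$$
Two applications of Cauchy–Schwarz give
$$\mathbb E\frac{Z^2}{\|R_s\|^2}\ge\frac{(\mathbb EZ^2)^2}{\mathbb E[Z^2\|R_s\|^2]}\ge\frac{\lambda^2}{2m_4n_s}\|y\|^2 .$$
Iterating proves the second bound. ∎

**Proofs of Theorems 1(a) and 2(a).** Apply Lemma 2 to $T_1,\dots,T_k$, taking $r=\tau_i$ in part (b), and use (4). There are countably many sources, so the almost sure statements hold for all of them at once. ∎

**Proof of Remark 1.** Put $\pi_s=\sigma_{s,i}^2/\sum_j\sigma_{s,j}^2$. When $\pi_s>0$, the function $\sigma_{s,i}^{-1}\langle\xi_{s,i},w\rangle R_s$ has mean $v(z_i)$ and expected squared norm at most $m_4\|w\|^2/\pi_s$. Repeat (5) with weights proportional to $\pi_s$, and use (4). ∎

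**Proof of Proposition 1.** Apply Lemma 2(b) to each $v=T_l$, and let $U$ be the sum of the $k$ squared residual norms. In each expansion, replace $R_s$ by the centered version of $\log(dQ_s/dQ_0)$. This function is additive by Lemma 1(a). The replacement changes the sum by at most
$$\sum_s|\gamma_s|\,\|R_s\|\,\epsilon_s\le\|v\|\Big(\sum_s\epsilon_s^2\Big)^{1/2}$$
in norm. Now apply Lemma 1(b) under $Q_0$. Squared norms under $Q_0$ and $P_0$ differ by a factor of at most $\Gamma$, and hence so do variances and regression errors. ∎

## A2 Non-identifiability When the Series Converges

The proof has three steps. We relate the worst-case error to vector fields that preserve all log ratios. We then bound the inverse of the Jacobian of the log ratios. Finally, we use this bound to build a field that moves $z_i$ and has controlled divergence.

Let $\mu$ be a finite product of copies of $p$. For a vector field $X$, write $\delta X=\mu^{-1}\operatorname{div}(\mu X)$. If $X$ is smooth and compactly supported, two integrations by parts give
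$$\int(\delta X)^2d\mu=\int\Big[\sum_{j,l}\partial_jX_l\,\partial_lX_j-\sum_j(\log p)''(z_j)X_j^2\Big]d\mu\le\int\big(\|\nabla X\|_{\rm HS}^2+K|X|^2\big)d\mu.\tag{6}$$
By mollification, (6) also holds for compactly supported Lipschitz fields.

### A2.1 From vector fields to smooth symmetries

Fix $t\ge\tau_i$ with $n_t\ge t+2$. Let $R=(R_1,\dots,R_t):\mathbb R^{n_t}\to\mathbb R^t$, and let $\Omega$ be the open set where its Jacobian $DR$ has rank $t$.

**Lemma 3.** *Let $X$ be a Lipschitz field with compact support in $\Omega$ such that $DR\,X=0$. Then, with the convention $0/0=0$,*
$$\min\big\{\mathcal E_i^{\rm sm}(t),\ \mathrm E\operatorname{Var}(F\mid R)\big\}\ge\frac{\langle F,\delta X\rangle^2}{\|\delta X\|^2}.$$

*Proof.* Let $\mathcal G$ be the group generated by the flows of smooth compactly supported fields $Y$ with $\delta Y=0$ and $DR\,Y=0$. Its elements preserve $\mu$ and $R$. Let $\psi$ be the orthogonal projection of $F$ onto the $\mathcal G$-invariant functions. We show that $\|F-\psi\|^2$ lies between the two sides.

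*Step 1: $\langle\psi,\delta X\rangle=0$.* By a partition of unity, we may assume that $X$ is supported in a chart with coordinates $(R,v)$, where $v\in\mathbb R^{n_t-t}$. Let $\rho$ be the density of $\mu$ in this chart.

Given an index $b$, choose $a\ne b$ and a test function $\chi$. The field
$$Y=\rho^{-1}\big(\partial_{v_b}\chi\;\partial_{v_a}-\partial_{v_a}\chi\;\partial_{v_b}\big)$$
generates a flow in $\mathcal G$. Invariance of $\psi$ gives $\int\psi\,(Yu)\,d\mu=0$ for every test function $u$. Taking $u=v_a$ near the support of $\chi$ yields
$$\int\psi\,\partial_{v_b}\chi\;dR\,dv=0 .$$
This extends to Lipschitz $\chi$ by mollification. Since $\delta X\,d\mu=\sum_b\partial_{v_b}(\rho X^b)\,dR\,dv$, the claim follows. Consequently
$$|\langle F,\delta X\rangle|\le\|F-\psi\|\,\|\delta X\| .$$

*Step 2: both errors are at least $\|F-\psi\|^2$.* Functions of $R$ are invariant, so $\mathrm E\operatorname{Var}(F\mid R)\ge\|F-\psi\|^2$.

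The closed convex hull of $\{F\circ\Phi^{-1}:\Phi\in\mathcal G\}$ has a unique element of least norm, and this element is invariant. Every element of the hull projects to $\psi$, so the least-norm element is $\psi$. Hence finite convex combinations $\sum_a\lambda_aF\circ\Phi_a^{-1}$ approximate $\psi$ arbitrarily well.

Each $\Phi_a$ is joined to the identity by a smooth path in $\mathcal G$, obtained by scaling the flow times. So there is a smooth family $(\Phi_w)_{w\in\mathbb R}$ in $\mathcal G$ that equals $\Phi_a$ on an interval of $p$-measure arbitrarily close to $\lambda_a$. Define
$$\hat z_0=z_0,\qquad(\hat z_1,\dots,\hat z_{n_t})=\Phi_{z_0}(z_1,\dots,z_{n_t}),$$
and leave the other coordinates unchanged. This map preserves $P_0$ and $R$, so by (1) it is a smooth $t$-symmetry. Moreover,
$$\mathrm E\big[F\mid(\hat z_j)_{j\ge1}\big]=\int F\circ\Phi_w^{-1}(\hat z_1,\dots,\hat z_{n_t})\,p(w)\,dw ,$$
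and the norm of this function can be made arbitrarily close to $\|\psi\|$. The remaining component $\hat z_0$ is independent of $F$. Therefore $\mathcal E^{\rm sm}_i(t)\ge1-\|\psi\|^2=\|F-\psi\|^2$. ∎

### A2.2 Staircase random matrices

We use two standard facts.

**(F1)** Let $G$ have $m$ rows and independent centered entries of sub-Gaussian norm at most $K$, some of which may be zero. For a fixed subspace $E$ of dimension $d$ and any $u\ge1$,
$$\mathbb P\big(\|G|_E\|>Cu\sqrt{m+d}\big)\le e^{-u^2(m+d)} .$$
This is the net argument of [20, Theorem 4.4.5], applied to the unit spheres of $\mathbb R^m$ and $E$.

**(F2)** [21, Theorem 1.1] Let a random vector have independent coordinates with densities at most $K$. Its orthogonal projection onto a fixed $d$-dimensional subspace has density at most $(CK)^d$. In particular, the projection has length at most $\epsilon\sqrt d$ with probability at most $(C'K\epsilon)^d$.

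For a matrix $A$ of full row rank, write $A^+=A^\top(AA^\top)^{-1}$.

**Lemma 4.** *Let $N_1\le\dots\le N_t$ satisfy $N_s\ge128s$, and put $\Lambda=\operatorname{diag}(\sqrt{N_s})$. Let $A$ and $B$ be $t\times N_t$ random matrices whose $(s,j)$ entries vanish for $j>N_s$. Within each matrix, suppose the remaining entries are independent and centered, with sub-Gaussian norm at most $K$. Suppose those of $A$ also have densities at most $K$.*

*Then $A$ has rank $t$ almost surely, and*
$$\mathbb E\|A^+\Lambda\|^8+\mathbb E\|\Lambda^{-1}B\|^8\le C\exp\Big(C\sum_{s\le t}\frac1{N_s}\Big).$$

*Proof.* Group the rows according to the integer $\ell$ with $2^\ell\le N_s<2^{\ell+1}$. We add the nonempty groups in order. Let $r_\ell$ be the number of rows up to and including group $\ell$. Summing a geometric series for each row gives
$$\sum_\ell r_\ell2^{-\ell}\le4\sum_s\frac1{N_s}.\tag{7}$$

Fix a nonempty group, with $m$ rows. Write $N=2^\ell\ge128$ and $r=r_\ell\le N/64$. Let $G$ be the block of $A$ formed by this group, and let $A_-$ consist of the earlier rows. Condition on $A_-$. Let $E$ be its row space, and let $\Pi$ be the projection onto $E^\perp$. Put
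$$\sigma=\min_{|x|=1}|\Pi G^\top x|,\qquad\Theta=N/\sigma^2 .$$

*The tail of $\Theta$.* Fix a unit vector $x$. The first $N$ coordinates of $G^\top x$ are independent, and by (F2) with $d=1$ their densities are at most $C$. The space $E^\perp$ contains a subspace of dimension $N/2$ supported on these coordinates. So (F2) gives
$$\mathbb P\big(|\Pi G^\top x|\le2\epsilon\sqrt N\big)\le(C\epsilon)^{N/2}.$$
For $\epsilon\le1$, (F1) gives $\|G\|\le C\sqrt N/\epsilon$ outside an event of probability $e^{-N/\epsilon^2}$. A union bound over an $(\epsilon^2/C)$-net of the unit sphere of $\mathbb R^m$ now yields
$$\mathbb P\big(\sigma\le\epsilon\sqrt N\big)\le(C\epsilon^{-2})^m(C\epsilon)^{N/2}+e^{-N/\epsilon^2}\le(C'\epsilon)^{N/4}.$$
Thus $\sigma>0$ almost surely, which gives full row rank by induction. Also, for some constant $\theta_0\ge1$,
$$\mathbb P(\Theta>\theta)\le(\theta_0/\theta)^{N/8}\qquad\text{for all }\theta>0.\tag{8}$$
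Since $N/8\ge16$, integrating (8) gives $\|\Theta\|_{L^8}\le C$ and $\|(\Theta-2\theta_0)_+\|_{L^4}\le C2^{-N/32}\le C'/N$.

*The recursion for $A$.* Let $W_-$ and $W$ be the values of $\|A^+\Lambda\|$ before and after adding the group. Initially $W_-=0$. Split $x=(x',x'')$ and $\Lambda=\operatorname{diag}(\Lambda',\Lambda'')$ into old and new rows, and set $y=A_-^+\Lambda'x'\in E$. The vector
$$y+(G\Pi)^+(\Lambda''x''-Gy)$$
solves the enlarged linear system with right side $\Lambda x$, and its two terms are orthogonal. The least-norm solution therefore has squared norm at most
$$\big(1+2\Theta\|G|_E\|^2/N\big)|y|^2+4\Theta|x''|^2 .$$
It follows that
$$W^2\le\max\big\{W_-^2\big(1+2\Theta\|G|_E\|^2/N\big),\ 4\Theta\big\}.\tag{9}$$
Put $w=\max(W^2,8\theta_0)$, and define $w_-$ in the same way. Then $w\le w_-(1+Z)$, where
$$Z=2\Theta\|G|_E\|^2/N+(\Theta-2\theta_0)_+ .$$
By (F1), (8) and Hölder's inequality, the conditional $L^4$ norm of $Z$ is at most $Cr/N$. Hence $\mathbb Ew^4\le(1+Cr/N)^4\,\mathbb Ew_-^4$. Multiplying over the groups and using (7) proves the bound for $A$.

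*The recursion for $B$.* Now let $G$ and $E$ be the new block and the old row space of $B$. Put $y=B_-^\top\Lambda'^{-1}x'\in E$. Then
$$|y+G^\top\Lambda''^{-1}x''|^2\le\big(1+\|G|_E\|^2/N\big)|y|^2+\big(1+\|G\|^2/N\big)|x''|^2 .$$
So $\|\Lambda^{-1}B\|$ satisfies (9) with $\Theta=1+\|G\|^2/N$. By (F1), this $\Theta$ satisfies (8) after enlarging $\theta_0$. The same argument applies. ∎

### A2.3 Moving one source while fixing all log ratios

**Proof of Theorem 2(b).** Let $y=(z_j)_{1\le j\le n_t,\,j\ne i}$. Define matrices with columns indexed by $j\ne i$:
$$A_{sj}(y)=\xi_{s,j}'(z_j)\,\mathbf 1_{j\le n_s},\qquad B_{sj}(y)=\xi_{s,j}''(z_j)\,\mathbf 1_{j\le n_s}.$$
For each fixed $y$, Lemma 4 applies with $N_s=n_s-\mathbf 1_{s\ge\tau_i}$, which is nondecreasing and at least $128s$. Put $W=\|A^+\Lambda\|$ and $V=\|\Lambda^{-1}B\|$, with $W=\infty$ where $A$ is rank deficient. Uniformly in $y$,
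$$\mathbb E\big[W^2(1+W^2V^2)\big]\le Ce^{CH_t}.\tag{10}$$

*The dual fields.* Let $D_s=A^+\mathbf e_s$ and $M=A^+B$. Then $|D_s|\le W/\sqrt{N_s}$ and $\|M\|\le WV$. Only column $j$ of $A$ depends on $z_j$, so $\partial_jA=B\mathbf e_j\mathbf e_j^\top$. Differentiating $A^+$ gives
$$\partial_jD_s=(I-A^+A)\mathbf e_j\,\langle M\mathbf e_j,D_s\rangle-(D_s)_j\,M\mathbf e_j .$$
The two terms are orthogonal. Summing their squared norms over $j$ gives
$$\|\nabla D_s\|^2_{\rm HS}\le2W^2V^2|D_s|^2 .$$

*A cutoff.* Let $\eta:[0,\infty]\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. For integers $q\ge1$, set
$$\chi_q(y)=\eta(|y|/q)\,\eta(W(y)/q).$$
The function $1/W$ is the least singular value of $\Lambda^{-1}A$. It is therefore locally Lipschitz, with gradient of length at most $V$ almost everywhere.

It follows that $\chi_q$ is Lipschitz, has compact support in $\{W<\infty\}$, and satisfies $|\nabla\chi_q|\le C(1+WV)$. By Lemma 4, $\mathbb E\int\chi_q\,d\mu\to1$ as $q\to\infty$. Combining (6) and (10), we get, uniformly in $q$,
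$$\mathbb E\|\delta(\chi_qD_s)\|^2\le\frac{Ce^{CH_t}}{n_s}.\tag{11}$$

*The field.* Take $h\in C_c^\infty(\mathbb R)$ with $\int hp=0$, and let $\varphi(a)=p(a)^{-1}\int_{-\infty}^ahp$. This function is smooth and compactly supported. If $\phi$ is a primitive of $\varphi$, the Poincaré inequality gives
$$\|\varphi\|^2=-\langle\phi,h\rangle\le\sqrt K\,\|\varphi\|\,\|h\| .$$
So $\|\varphi\|^2\le K\|h\|^2$. Define
$$X=\varphi(z_i)\,\chi_q(y)\Big(\mathbf e_i-\sum_{s=\tau_i}^t\xi'_{s,i}(z_i)\,D_s(y)\Big).$$
Since $AD_s=\mathbf e_s$, we have $DR\,X=0$. Thus Lemma 3 applies to $X$. Its divergence is
$$\delta X=h(z_i)\chi_q(y)-\varphi(z_i)\sum_{s=\tau_i}^t\xi'_{s,i}(z_i)\,\delta(\chi_qD_s)(y).$$
Each $\delta(\chi_qD_s)$ integrates to zero in $y$, so $\langle F,\delta X\rangle=\langle f,h\rangle\int\chi_q\,d\mu$.

For fixed $z_i$, the coefficients $\xi'_{s,i}(z_i)$ are independent and centered. They are also independent of $\chi_q$ and the $D_s$, which involve only the other sources. All cross terms in $\mathbb E\|\delta X\|^2$ therefore vanish, and (11) gives
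$$\mathbb E\|\delta X\|^2\le\|h\|^2\big(1+CH_{i,t}e^{CH_t}\big).$$
By Cauchy–Schwarz,
$$\mathbb E\frac{\langle F,\delta X\rangle^2}{\|\delta X\|^2}\ge\frac{\langle f,h\rangle^2\big(\mathbb E\int\chi_q\,d\mu\big)^2}{\|h\|^2\big(1+CH_{i,t}e^{CH_t}\big)}.$$

Choose a sequence of such functions $h$ converging to $f$ in $L^2(p)$. Let $L_{i,t}\in[0,1]$ be the supremum of $\langle F,\delta X\rangle^2/\|\delta X\|^2$ over this sequence and over $q$. It is measurable, and
$$\mathbb EL_{i,t}\ge\frac1{1+CH_{i,t}e^{CH_t}},\qquad L_{i,t}\le\min\big\{\mathcal E_i^{\rm sm}(t),\ \mathrm E\operatorname{Var}(F\mid R_1,\dots,R_t)\big\}.\tag{12}$$
This proves the theorem. ∎

**Proof of Theorem 1(b).** The sequence $1/n_t$ is nonincreasing and summable, so $n_t/t\to\infty$. Put $n_0=0$, and let $t_0\ge0$ minimize $n_t-129t$. Then
$$n'_s:=n_{t_0+s}-n_{t_0}\ge129s,\qquad\sum_{s\ge1}\frac1{n_s'}<\infty .$$

The variable $z_0$, the sources after $n_{t_0}$, and the domains after $t_0$ form a stream of the same kind with schedule $(n'_s)$. Its smooth symmetries extend to the original stream by fixing $z_1,\dots,z_{n_{t_0}}$. These fixed sources are independent of the others, so they do not help to predict them. Each original log ratio is a function of the fixed sources and of the reduced log ratios.

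Apply (12) to the reduced stream, and let $L_i=\limsup_tL_{i,t}$. Monotonicity in $t$ and martingale convergence give
$$\inf_t\mathcal E_i^{\rm sm}(t)\ge L_i,\qquad\mathrm E\operatorname{Var}(F\mid R_1,R_2,\dots)\ge L_i.\tag{13}$$
In the reduced stream $H_t$ is bounded, and $\sup_tH_{i,t}\to0$ as $i\to\infty$. The reverse Fatou lemma and (12) give $\mathbb EL_i\to1$. Since $L_i\le1$, we conclude that $L_i\to1$ in probability, and almost surely along a subsequence. ∎

## A3 Proof of Corollary 1

**(a)** Theorem 1(a) gives $\operatorname{err}_i(\hat{\mathbf z})=0$. Since $f$ is injective, $z_i=h_i(\hat z_j)$ almost surely for some $j$ and some function $h_i$.

Suppose $\hat{\mathbf z}\mapsto\mathbf z$ is a homeomorphism. Then the law of $\hat{\mathbf z}$ is a product measure with full support. The continuous map $\hat{\mathbf z}\mapsto z_i$ is almost surely unchanged when all components other than $j$ are resampled. It therefore depends only on $\hat z_j$ everywhere.

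This map is also open. So $h_i:\mathbb R\to\mathbb R$ is continuous and open, and hence strictly monotone. Two independent sources cannot both be strictly monotone functions of the same component.

**(b)** Let $j$ be a best-predicting component for source $i$, and write $\mathrm E_j=\mathrm E[\,\cdot\mid\hat z_j]$. For $v\in\mathcal V$ and any Lipschitz function $\phi$,
$$\|v(z_i)-\mathrm E_jv(z_i)\|\le\|v-\phi\circ f\|+\operatorname{Lip}(\phi)\sqrt{\mathcal E_i(t)} .$$
The functions $\phi\circ f$ are dense in $L^2(p)$. Together with Theorem 1(a) and Lemma 2(a), this gives
$$\operatorname{dist}\big(v(z_i),\mathrm E_j\mathcal R_t\big)\to0 .$$
The convergence is uniform over representations and over unit vectors $v\in\mathcal V$.

By the factorization in Lemma 1(a), $\mathrm E_jR_s$ is the centered log density ratio of component $j$. Hence $\dim\mathrm E_j\mathcal R_t\le d$. Suppose two sources $i\ne i'$ shared the component $j$ for arbitrarily large $t$. Then every unit vector of the $2d$-dimensional space $\{v(z_i)+v'(z_{i'}):v,v'\in\mathcal V\}$ would lie within distance $1/2$ of $\mathrm E_j\mathcal R_t$. This is impossible, because one of these vectors is orthogonal to $\mathrm E_j\mathcal R_t$.

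**(c)** Put $\mathbf y=(z_j)_{j\ge1}$ and $\mathbf R=(R_t)_{t\ge1}$. Let $\nu_\rho$ be the conditional law of $\mathbf y$ given $\mathbf R=\rho$.

The measure $\nu_\rho\otimes p$ has no atoms, so it is isomorphic to $p$ modulo null sets. The isomorphisms can be chosen measurably in $\rho$: encode the product space in $\mathbb R$ by a fixed Borel isomorphism, and use conditional distribution functions.

Use the isomorphism for $\rho=\mathbf R(\mathbf y)$ to convert $z_0$ into a pair $(\mathbf y',w)$. Given $\mathbf R$, the vectors $\mathbf y$ and $\mathbf y'$ are then i.i.d. and independent of $w$. Exchange $\mathbf y$ and $\mathbf y'$, and convert back.

The result $\hat{\mathbf z}$ is an almost surely invertible function of $\mathbf z$, and the map preserves $P_0$ and $\mathbf R$. By (1), it preserves every $P_t$. Since $(\hat z_j)_{j\ge1}=\mathbf y'$, (13) gives
$$\mathrm E\operatorname{Var}\big(F\mid(\hat z_j)_{j\ge1}\big)=\mathrm E\operatorname{Var}(F\mid\mathbf R)\ge L_i .$$
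Almost surely this is positive for infinitely many $i$. Finally, no changing source is a function of $\hat z_0$, because the law of $\hat z_0$ is the same in every domain. ∎
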